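# Tight Utility Gaps in Differentially Private Bayesian Persuasion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A platform that uses personal data to persuade advertisers must decide which privacy guarantee to give its users. Pan, Wu, Xu and Zheng showed that this choice can be worth a constant fraction of the sender's utility. With one agent and two actions, $(\epsilon_2,\delta)$-differential privacy can beat $\epsilon_1$-differential privacy by a constant when $\epsilon_1-\epsilon_2<\delta$.

We strengthen this to matching upper and lower bounds for any number $n$ of agents, all privacy parameters and arbitrary utilities. With two actions, we compute the worst-case gap exactly for every prior. With unrestricted actions, the gap is $\min\{1,\Lambda\delta\}$ for an explicit $\Lambda$ that grows exponentially in $n$. This formula is exact for the uniform prior, and for every prior when $\epsilon_1\le\min\{3\epsilon_2,\epsilon_2+\ln2\}$. In all other cases it is correct within a factor of $\min\{2,1+(e^{2\epsilon_2}-1)/n\}$. For every prior, the gap equals the sender's entire payoff range if and only if $\delta\ge1/\Lambda$. We also determine the order of the gap for any number of actions, and show that the known bound on the number of signals in an optimal scheme is exactly tight.

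## 1 Introduction

Consider an advertising platform that knows which of its users belong to an advertiser's target segment. The platform wants to sell ad space, and it releases information about the users to encourage a purchase. It has also promised them differential privacy. Should it promise the pure version, or allow a small additive term $\delta$?

This is a question about Bayesian persuasion [11], in which a *sender* commits to a signaling scheme to influence a *receiver*. Pan, Wu, Xu and Zheng [14] introduced its differentially private version. Their first main result [14, Theorem 3.4] concerns a database with one agent and a receiver who buys when the posterior reaches a threshold. If $\epsilon_1-\epsilon_2\le C\delta$ for some $C<1$, then for some prior the sender's optimal utility under $(\epsilon_2,\delta)$-differential privacy exceeds that under $\epsilon_1$-differential privacy by at least

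$$\frac{e^{\epsilon_2}-1}{(1+\delta)e^{\epsilon_1+\epsilon_2}-1}.\tag{1}$$

For $\epsilon_1\ge\epsilon_2$ this quantity is below $1/2$. The theorem gives no upper bound, and it stops applying once $\epsilon_1$ exceeds $\epsilon_2$ by $\delta$. A platform might therefore hope to recover the loss by raising $\epsilon_1$ slightly. We show that this works for one agent, but that on a database of about $\log_2(1/\delta)$ agents no finite $\epsilon_1$ suffices.

### 1.1 Outline of Main Results

We normalize the sender's payoff to $[0,1]$ and study the largest possible difference between the two optimal utilities.

Our first main result settles the case of two actions. In the setting of [14], we replace (1) by the exact value, for every threshold and with no relation assumed among $\epsilon_1,\epsilon_2,\delta$ (Theorem 3.1). We then give the exact value for $n$ agents and every prior (Theorem 3.4).

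Our second and central result allows any finite action set (Theorem 4.1). For example, when $\epsilon_2<\epsilon_1\le\min\{3\epsilon_2,\epsilon_2+\ln2\}$, the worst-case gap for every prior is exactly

$$\min\left\{1,\ n\delta\left(1+\frac{(1+e^{\epsilon_2})^n}{e^{\epsilon_1}-e^{\epsilon_2}}\right)\right\}.$$

For all parameters, we find the exact value of $\delta$ at which the gap reaches $1$. There is a phase transition at $\epsilon_1=3\epsilon_2$, beyond which the factor $n$ disappears. The main tool is a sharp inequality for functions on the hypercube (Proposition 4.5).

Our third result concerns the sizes of instances and schemes. For any number of actions, we determine the worst-case gap up to factors depending only on $\epsilon_1,\epsilon_2$ (Theorem 5.1). We also show that the number of signals in the characterization of [14, Theorem 4.7] cannot be reduced even by one (Theorem 5.2).

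### 1.2 Related Work

The closest work is [14], whose model we use. Placing the receiver's threshold just beyond the reach of pure privacy is their idea, and Lemma 3.3 extends it to many actions. We know of no earlier improvement of (1) or matching upper bound. Schmutte and Yoder [16] study information design under pure privacy with aligned preferences. Later work describes the most informative signals under other privacy constraints [17, 18].

A second line of work compares pure and approximate privacy [6, 7] for statistical tasks. Separations in accuracy and sample complexity are known [2, 3]. In the other direction, adding noise to the output turns approximate privacy into pure privacy when $\delta$ is small enough [9, 13]. Such noise can move every posterior, and so change the receiver's action after every signal. Lemma 4.4 is a selective version of the folklore mixing argument recorded in [9]: it keeps every posterior that pure privacy already permits.

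Our proofs use several other known ideas. Kasiviswanathan and Smith [12] bound the probability of a large likelihood ratio for one fixed pair of databases, whereas we need a sharp bound for all pairs at once. Götz et al. [8] give an approximately private mechanism whose outputs all violate pure privacy. Our extremal schemes have this property with the smallest possible $\delta$. The map $T$ in Section 3 describes the standard hypothesis-testing region [10], and D'Oliveira, Médard and Sadeghi [4] iterate it along a graph to obtain optimal binary mechanisms.

Finally, the bound on the number of signals in [14] comes from the general theory of constrained information design [1, 5]. For $(0,\delta)$-local privacy, extreme mechanisms can have more outputs than inputs; see [15].

## 2 Model and Preliminaries

### 2.1 Basic Setting

There are $n$ agents with binary types, and the state space is $\Theta=\{0,1\}^n$. Let $d$ be the Hamming distance. An *edge* is an ordered pair $(x,y)$ of states with $d(x,y)=1$. There are $k=2^n$ states and $m=n2^n$ edges. Priors $\mu$ have full support, and we write $\mu[f]=\sum_\theta\mu(\theta)f(\theta)$.

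An *instance* consists of a finite action set $A$, a receiver utility $u:A\times\Theta\to\mathbb R$ and a sender utility $v:A\times\Theta\to[0,1]$. A *scheme* is a countable family of nonnegative functions $f_s$ on $\Theta$ with $\sum_sf_s\equiv1$, where $f_s(\theta)$ is the probability of signal $s$ in state $\theta$. We identify each signal with its function. After seeing $s$, the receiver best responds to the posterior, which is proportional to $\mu f_s$, and breaks ties in the sender's favor.

### 2.2 Privacy Constraints

Throughout, $\epsilon_1>0$, $\epsilon_2\ge0$, $0<\delta<1$, and

$$\alpha=e^{\epsilon_2},\qquad\beta=e^{\epsilon_1}.$$

The *excess* of a function $f\ge0$ on an edge is $\Delta_f(x,y)=(f(y)-\alpha f(x))_+$. Let $E(f)$ be the sum of its excesses over all edges. A scheme is $(\epsilon_2,\delta)$-differentially private exactly when

$$\sum_s\Delta_{f_s}(x,y)\le\delta\quad\text{for every edge }(x,y).\tag{2}$$

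Call $f\ge0$ *steep* if $f(y)\ge\beta f(x)$ on some edge $(x,y)$, and *forbidden* if $f(y)>\beta f(x)$ on some edge. A scheme is $\epsilon_1$-differentially private exactly when none of its signals is forbidden.

Along any path $z_0,\dots,z_\ell$, the definition of excess gives

$$f(z_\ell)\le\alpha^\ell f(z_0)+\sum_{j=1}^{\ell}\alpha^{\ell-j}\Delta_f(z_{j-1},z_j).\tag{3}$$

### 2.3 Sender's Objective

Let $\mathrm{OPT}(\epsilon,\delta)$ be the sender's optimal expected utility under $(\epsilon,\delta)$-differential privacy. Merging signals that lead to the same action preserves privacy and does not hurt the sender. Hence the optimum is attained by an *obedient* scheme, which has one signal per action and recommends only best responses.

The *gap* of an instance at a prior is

$$\mathrm{OPT}(\epsilon_2,\delta)-\mathrm{OPT}(\epsilon_1,0).$$

Let $G(\mu)$ be its supremum over all instances, and $G_K(\mu)$ its supremum over instances with at most $K$ actions.

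## 3 Privacy-Utility Tradeoffs with Two Actions

In this section we compute the worst-case gap for two actions, first for one agent and then for many. The proofs are in Appendix A.

Define

$$T(p)=\min\left\{1,\ \alpha p+\delta,\ \frac{p+\alpha-1+\delta}{\alpha}\right\},\qquad p^*=\min\left\{\frac1\beta,\ \frac{\delta}{(\beta-\alpha)_+},\ \frac{\alpha-1+\delta}{\alpha\beta-1}\right\},$$

with $\delta/0=\infty$. A two-signal scheme $(f,1-f)$ is $(\epsilon_2,\delta)$-private if and only if $f(y)\le T(f(x))$ on every edge. On $[0,1]$, the map $T$ is continuous and nondecreasing, and $T(p)\ge p$. Comparing its three terms with $\beta p$ shows that

$$T(p)>\beta p\ \text{ for }p<p^*,\qquad T(p^*)=\beta p^*,\qquad T(p)<\beta p\ \text{ for }p>p^*.\tag{4}$$

### 3.1 Warm-up: The Single Agent Case

Let $n=1$. In the family $\Gamma$ of [14], the sender earns $1$ from action $1$ and $0$ from action $0$. The receiver takes action $1$ exactly when the posterior probability of state $1$ is at least a threshold $t\in(0,1)$.

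**Theorem 3.1.** *For every instance in $\Gamma$ with threshold $t$,*

$$\sup_\mu\ \bigl(\mathrm{OPT}(\epsilon_2,\delta)-\mathrm{OPT}(\epsilon_1,0)\bigr)=\frac{\beta\,p^*}{t+(1-t)\beta}.$$

**Corollary 3.2.** *If $\epsilon_1-\epsilon_2<\delta$, this value is strictly greater than (1) multiplied by the factor $\beta/(t+(1-t)\beta)>1$.*

For example, at $\epsilon_1=\epsilon_2=1$ and $\delta=0.01$, the bound (1) is about $0.266$. The true value is about $0.396$ for $t=1/2$, and it tends to about $0.735$ as $t\to1$.

For $\beta>\alpha$, the theorem also bounds the gap by $\beta\delta/(\beta-\alpha)$. So with one agent and small $\delta$, a constant gap requires $\epsilon_1-\epsilon_2=O(\delta)$.

### 3.2 Utility Gaps for Many Agents

Our remaining lower bounds all use the following lemma. For each forbidden signal, it offers the receiver a bet between two adjacent states, at odds that no $\epsilon_1$-private signal can justify.

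**Lemma 3.3.** *Suppose an $(\epsilon_2,\delta)$-private scheme contains forbidden signals $f_1,\dots,f_r$. For every prior $\mu$, there is an instance with $r+1$ actions and a state-independent $v$ with values in $\{0,1\}$ such that*

$$\mathrm{OPT}(\epsilon_1,0)=0\qquad\text{and}\qquad\mathrm{OPT}(\epsilon_2,\delta)\ge\sum_{s=1}^r\mu[f_s].$$

With two actions, the best choice is a signal that is rare at one state and grows as fast as privacy allows away from it. Write $T^j$ for the $j$-th iterate of $T$.

**Theorem 3.4.** *For every $n$ and every prior $\mu$,*

$$G_2(\mu)=\max_{x\in\Theta}\ \sum_{\theta}\mu(\theta)\,T^{d(x,\theta)}(p^*).$$

*In particular, $\sup_\mu G_2(\mu)=T^n(p^*)$.*

## 4 Privacy-Utility Tradeoffs with Arbitrary Actions

With more actions, the sender can spend the allowance $\delta$ on a different signal at each edge, and the gains add up. This section determines their total. The proofs are in Appendix B.

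### 4.1 Utility Gaps

For $\beta>\alpha$, define

$$N=\frac{(1+\alpha)^n-1}{\alpha},\qquad w_0=\max\left\{\alpha,\frac{\beta}{\alpha^2}\right\},\qquad D(w)=\beta-\alpha+(n-1)(w-\alpha),$$

$$\lambda(w)=\frac{n\,\bigl(1+\beta+(N-1)w\bigr)}{D(w)},\qquad\Lambda=\max\{\lambda(w_0),\lambda(\beta)\}.$$

For $\beta\le\alpha$, set $\Lambda=\infty$.

**Theorem 4.1.** *For all $n,\epsilon_1,\epsilon_2,\delta$ and every prior $\mu$,*

$$\min\{1,\Lambda\delta\}\ \le\ G(\mu)\ \le\ \min\left\{2,\ 1+\frac{e^{2\epsilon_2}-1}{n}\right\}\Lambda\delta.$$

*Moreover:*

1. *If $\mu$ is uniform, then $G(\mu)=\min\{1,\Lambda\delta\}$.*
2. *If $\epsilon_2<\epsilon_1\le\min\{3\epsilon_2,\epsilon_2+\ln2\}$, then $G(\mu)=\min\{1,\Lambda\delta\}$ for every $\mu$, and $\Lambda=n+n(1+\alpha)^n/(\beta-\alpha)$.*
3. *For every $\mu$, we have $G(\mu)=1$ if and only if $\Lambda\delta\ge1$. If $\Lambda\delta>1$, some instance has $\mathrm{OPT}(\epsilon_2,\delta)=1$ and $\mathrm{OPT}(\epsilon_1,0)=0$.*

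The lower bounds use state-independent sender payoffs in $\{0,1\}$, as in $\Gamma$. The upper bounds hold for all instances.

**Corollary 4.2.** *(a) The equality $G(\mu)=1$ holds for every finite $\epsilon_1$ if and only if*

$$\delta\ge\frac{e^{\epsilon_2}}{(1+e^{\epsilon_2})^n-1}.$$

*(b) Fix $\epsilon_1>\epsilon_2$ and let $n\to\infty$. Uniformly in $\mu$ and $\delta$, we have $G(\mu)=(1+O(1/n))\min\{1,\Lambda\delta\}$, where*

$$\Lambda\sim\begin{cases}\dfrac{n}{\beta-\alpha}\,(1+\alpha)^n&\text{if }\epsilon_1\le3\epsilon_2,\\[2ex]\dfrac{\beta}{\alpha(\beta-\alpha^3)}\,(1+\alpha)^n&\text{if }\epsilon_1>3\epsilon_2.\end{cases}$$

The transition has a geometric cause. Two adjacent states are also joined by $n-1$ paths of length three. A likelihood ratio of at most $e^{3\epsilon_2}$ needs excess only on the direct edge, while a larger ratio needs excess on each of these paths too.

**Example 4.3.** A platform compares $(0.1,10^{-6})$-differential privacy with $0.2$-differential privacy. The bound (1) does not apply, since it needs $\epsilon_1<0.100001$. By Theorem 4.1, the worst-case gap takes the following rounded values at every prior.

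| Number of users $n$ | 1 | 10 | 12 | 13 or more |
|---|---|---|---|---|
| $G(\mu)$ | $0.00002$ | $0.15$ | $0.78$ | $1$ |

With $19$ or more users, the gap remains $1$ when $0.2$ is replaced by any finite $\epsilon_1$.

### 4.2 From Persuasion to an Inequality on the Hypercube

The upper bounds have two steps. First, we repair an approximately private scheme by adding to each forbidden signal the smallest constant that makes it permissible. This leaves the signal steep and does not increase its excess.

**Lemma 4.4.** *For every prior $\mu$ and every instance with $K$ actions, there is a family of at most $K$ steep functions satisfying (2), with sum $B$, such that the gap is at most $\mu[B]$. More precisely, the gap is at most $1-\mu[R]$ for some nonnegative function $R\ge1-B$ that is not forbidden.*

Second, we determine how much mass a steep function can carry per unit of excess.

**Proposition 4.5.** *Let $\beta>\alpha$. Every steep function $f$ satisfies*

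$$\sum_\theta f(\theta)\le\frac{\Lambda}{n}\,E(f).$$

The constant is sharp. For an edge $(x,y)$ and $w\in[w_0,\beta]$, let

$$h_{xy}(x)=1,\qquad h_{xy}(y)=\beta,\qquad h_{xy}(z)=w\,\alpha^{d(x,z)-1}\quad(z\ne x,y).\tag{5}$$

Equality holds for this function at $w=w_0$ or at $w=\beta$. Placing one copy on every edge gives the lower bound in Theorem 4.1.

## 5 The Number of Actions and Signals

We now interpolate between Theorems 3.4 and 4.1, and then turn to the size of optimal schemes. The proofs are in Appendix C.

**Limited actions.** Form a list that contains, for each $x\in\Theta$, the number $\alpha^{d(x,\mathbf 0)}$. Repeat each entry $n$ times if $\epsilon_1\le3\epsilon_2$, and include it once otherwise. Let $W_K$ be the sum of the $K$ largest entries, or of all entries if there are fewer than $K$.

**Theorem 5.1.** *Fix $\epsilon_1>\epsilon_2>0$. For all $n$, $\delta$ and $K\ge2$,*

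$$\sup_\mu G_K(\mu)\asymp\min\{1,\delta W_K\},$$

*where the implied constants depend only on $\epsilon_1$ and $\epsilon_2$.*

**Signals in an optimal scheme.** Theorem 4.7 of [14] shows that $k+m$ signals suffice under approximate privacy. The functions (5) let us show that all of them can be needed.

**Theorem 5.2.** *Let $n\ge2$, $\epsilon_2>0$ and $\delta<1/\Lambda_0$, where $\Lambda_0=n+n(1+\alpha)^n/(\alpha^3-\alpha)$. For every prior, there is an instance in which every optimal $(\epsilon_2,\delta)$-private scheme induces exactly $k+m=(n+1)2^n$ distinct posteriors.*

## 6 Conclusion

For a sender facing a Bayesian receiver, the worst-case value of the parameter $\delta$ grows exponentially with the number of agents, until it covers the whole payoff range at $\delta=1/\Lambda$. Two questions remain. For nonuniform priors outside the range of Theorem 4.1(2), we determine gaps below $1$ only up to the stated factor. Also, our instances, like those of [14], rely on a receiver who responds to small differences in expected utility. It would be interesting to find the gap when the receiver ignores differences below a fixed tolerance.

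## A Missing Proofs in Section 3

Both upper bounds use the following lemma.

**Lemma A.1.** *In a two-action instance, let action $0$ be a best response to the prior. Let $(f,1-f)$ be an optimal obedient $(\epsilon_2,\delta)$-private scheme in which $f$ recommends action $1$. The gap is at most $\mu[f]$. If $f$ is not forbidden, the gap is at most $p^*$.*

*Proof.* Put $\bar u=u(1,\cdot)-u(0,\cdot)$ and $\bar v=v(1,\cdot)-v(0,\cdot)$. We have $\mu[\bar u]\le0\le\mu[\bar uf]$, so $(cf,1-cf)$ is obedient for every $c\in[0,1]$. This scheme is $(\epsilon_2,\delta)$-private by post-processing. Relative to the optimum it loses at most $(1-c)\mu[\bar vf]\le(1-c)\mu[f]$. Taking $c=0$ proves the first claim.

Suppose $f$ is not forbidden. Take the largest $c\in[0,1]$ for which $g=1-cf$ is not forbidden. Then $(cf,g)$ is $\epsilon_1$-private, so the gap is at most $1-c$. If $c<1$, then by maximality and continuity $g$ is steep on some edge $(x,y)$. Hence $\beta g(x)\le g(y)\le T(g(x))$, and (4) gives $1-c\le g(x)\le p^*$. ∎

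### A.1 Proofs of Theorem 3.1 and Corollary 3.2

If $\mu(1)\ge t$, both optima equal $1$. Otherwise let

$$\rho=\frac{t\,\mu(0)}{(1-t)\,\mu(1)}>1.$$

A nonzero signal $f$ induces action $1$ exactly when $f(1)\ge\rho f(0)$. When equality holds, its posterior is $t$, and

$$\mu[f]=\frac{\mu(1)f(1)}{t}=\frac{f(1)}{t+(1-t)\rho}.\tag{6}$$

*Lower bound.* Take $0<p<p^*$, and choose the prior with $\rho=T(p)/p$. By (4), $\rho>\beta$, so $\mathrm{OPT}(\epsilon_1,0)=0$. The scheme with $f(0)=p$ and $f(1)=T(p)$ is $(\epsilon_2,\delta)$-private and earns (6). Letting $p\uparrow p^*$ gives the claimed value.

*Upper bound.* Take $f$ as in Lemma A.1. If $f$ is not forbidden, the gap is at most $p^*$, which is below the claimed value.

If $f$ is forbidden, it is nonconstant. Its posterior must equal $t$, since otherwise the post-processed signal $f+\eta(1-f)$ would earn more for small $\eta>0$. Thus $f(1)=\rho f(0)$, and $\rho>\beta$ because $f$ is forbidden. By (4), $f(0)\le p^*$, so $f(1)\le T(p^*)=\beta p^*$. Now (6) and Lemma A.1 prove the theorem.

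For the corollary, $(\beta-\alpha)_+\le\beta(\epsilon_1-\epsilon_2)_+<\beta\delta$. Hence the second term in $p^*$ exceeds the first. The first and third terms both exceed $(\alpha-1)/(\alpha\beta-1)$, which is at least (1). ∎

### A.2 Proof of Lemma 3.3

Choose edges $(x_s,y_s)$ and a number $\beta'>\beta$ such that $f_s(y_s)>\beta'f_s(x_s)$ for $s=1,\dots,r$. Action $0$ pays both players $0$. Action $s\ge1$ pays the sender $1$. It pays the receiver $1/\mu(y_s)$ in state $y_s$, $-\beta'/\mu(x_s)$ in state $x_s$, and $0$ elsewhere.

After a signal $g$, the receiver's expected payoff from action $s$ has the sign of $g(y_s)-\beta'g(x_s)$. For $g=f_s$ this is positive, so the receiver does not take action $0$. A nonzero signal of an $\epsilon_1$-private scheme is positive everywhere and satisfies $g(y_s)\le\beta g(x_s)$. After such a signal, action $0$ is strictly best. ∎

### A.3 Proof of Theorem 3.4

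Fix $x$ and $0<p<p^*$, and let $f(\theta)=T^{d(x,\theta)}(p)$. Then $f(z')\le T(f(z))$ on every edge $(z,z')$, and $f$ is forbidden by (4). Apply Lemma 3.3 to the scheme $(f,1-f)$ and let $p\uparrow p^*$. This proves the lower bound.

For the upper bound, take $f$ as in Lemma A.1. If $f$ is not forbidden, the gap is at most $p^*$, and $p^*\le T^j(p^*)$ for all $j$. If $f$ is forbidden on the edge $(x,y)$, then $f(x)\le p^*$ by (4). Following shortest paths from $x$ gives $f(\theta)\le T^{d(x,\theta)}(p^*)$ for all $\theta$, and the gap is at most $\mu[f]$. ∎

## B Missing Proofs in Section 4

### B.1 Proof of Lemma 4.4

Let $(f_s)$ be an optimal $(\epsilon_2,\delta)$-private scheme with at most $K$ signals. Set

$$\gamma_s=\max_{(x,y)}\frac{(f_s(y)-\beta f_s(x))_+}{\beta-1},\qquad g_s=f_s+\gamma_s,\qquad\gamma=\sum_s\gamma_s,$$

and let $S=\{s:\gamma_s>0\}$. On every edge,

$$g_s(y)-\beta g_s(x)=f_s(y)-\beta f_s(x)-(\beta-1)\gamma_s.$$

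So no $g_s$ is forbidden, and $g_s$ is steep for $s\in S$. Since $\alpha\ge1$, we also have $\Delta_{g_s}\le\Delta_{f_s}$. Thus $(g_s)_{s\in S}$ satisfies (2). Let $B$ be its sum, and let

$$R=1-\frac{B}{1+\gamma}=\frac1{1+\gamma}\sum_{s\notin S}f_s.$$

Then $R\ge0$, $R\ge1-B$, and $R$ is not forbidden.

The functions $g_s/(1+\gamma)$, over all $s$, form an $\epsilon_1$-private scheme. Each signal outside $S$ induces the same posterior as before, with its probability divided by $1+\gamma$. Because $v\in[0,1]$, the sender loses at most

$$\sum_{s\in S}\mu[f_s]+\frac{\gamma}{1+\gamma}\sum_{s\notin S}\mu[f_s]=1-\mu[R]\le\mu[B].\qquad∎$$

### B.2 Proof of Proposition 4.5

We begin with a bound that does not use steepness.

**Lemma B.1.** *For $r\ge1$ and every $g\ge0$ on $\{0,1\}^r$,*

$$\sum_zg(z)\le(1+\alpha)^rg(\mathbf 0)+\frac{(1+\alpha)^r-1}{\alpha r}\,E(g).$$

*Proof.* Let $\bar g_j$ be the average of $g$ over the points of weight $j$. Let $E_j$ be the total excess on the $j\binom rj$ edges from weight $j-1$ to weight $j$. Averaging over these edges gives

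$$\bar g_j\le\alpha\bar g_{j-1}+\frac{E_j}{j\binom rj}.$$

Unroll this recursion and sum with weights $\binom rj$ to obtain

$$\sum_zg(z)\le(1+\alpha)^rg(\mathbf 0)+\sum_{j=1}^rc_jE_j,\qquad c_j=\frac1j\sum_{i\ge0}\alpha^i\,\frac{\binom r{j+i}}{\binom rj}.$$

The ratio of binomial coefficients equals $\prod_{l=0}^{i-1}\frac{(r-j-l)_+}{j+l+1}$, which is nonincreasing in $j$. Hence $c_j\le c_1=((1+\alpha)^r-1)/(\alpha r)$. ∎

Now let $f$ be steep on $(x,y)$. By symmetry, assume $x=\mathbf 0$ and that $y$ differs from $x$ in the first coordinate. Write

$$p=f(x),\qquad I=\Delta_f(x,y),\qquad J=E(f)-I.$$

*Lower bounds on the excess.* For each neighbor $x'\ne y$ of $x$, let $y'\ne x$ be the other common neighbor of $x'$ and $y$. Call the path $x,x',y',y$ a *detour*. Apply (3) to it, use $f(y)\ge\beta p$, and divide by $\alpha^2$. Since excesses are nonnegative, this gives

$$(w_0-\alpha)p\le\Delta_f(x,x')+\alpha^{-1}\Delta_f(x',y')+\alpha^{-2}\Delta_f(y',y).\tag{7}$$

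The $n-1$ detours are edge-disjoint and avoid $(x,y)$. Together with steepness on $(x,y)$, this yields

$$I\ge(\beta-\alpha)p,\qquad J\ge(n-1)(w_0-\alpha)p.\tag{8}$$

If $n=1$, then $\sum f\le(1+\alpha)p+I\le I(1+\beta)/(\beta-\alpha)=\Lambda I$, and we are done. Assume $n\ge2$.

*Upper bounds on the mass.* Put $L=(N-1)/(n-1)$. Since $N\ge n$, we have $1\le N/n\le L$. We claim that for all $c\in[N/n,L]$,

$$\sum_\theta f(\theta)\le(1+\alpha N)p+\bigl(N-(n-1)c\bigr)I+cJ.\tag{9}$$

Note that $1+\alpha N=(1+\alpha)^n$. At $c=N/n$, the claim is Lemma B.1.

For $c=L$, use $f(1,z)\le\alpha f(0,z)+\Delta_f((0,z),(1,z))$ for each $z\in\{0,1\}^{n-1}$, and then apply Lemma B.1 to $f(0,\cdot)$. Excesses inside the face $\{\theta_1=0\}$ receive the coefficient

$$(1+\alpha)\,\frac{(1+\alpha)^{n-1}-1}{\alpha(n-1)}=L.$$

Excesses on edges leaving that face, including $I$, receive the coefficient $1\le L$. This proves (9) at $c=L$. The other values follow because (9) is affine in $c$.

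*Combining the bounds.* Let $\kappa=\Lambda/n$. We have

$$\Lambda\ge\lambda(\beta)=N+\frac{1+\alpha N}{\beta-\alpha},\tag{10}$$

so $\kappa>N/n$. If $\kappa\le L$, take $c=\kappa$ in (9). By (8) and (10),

$$\kappa E(f)-\sum_\theta f(\theta)\ge(\Lambda-N)I-(1+\alpha N)p\ge0.$$

If $\kappa>L$, take $c=L$. By (8),

$$\begin{aligned}\kappa E(f)-\sum_\theta f(\theta)&\ge(\kappa-1)I+(\kappa-L)J-(1+\alpha N)p\\&\ge\bigl[\kappa D(w_0)-\bigl(1+\beta+(N-1)w_0\bigr)\bigr]\,p.\end{aligned}$$

This is nonnegative because $\Lambda\ge\lambda(w_0)$. ∎

### B.3 Proof of Theorem 4.1

**The lower bound.** First let $\beta>\alpha$ and $w\in[w_0,\beta]$, and consider the function $h_{xy}$ of (5). Its excess is $\beta-\alpha$ on $(x,y)$, and $w-\alpha$ on each other edge leaving $x$. All remaining excesses vanish:

- on edges into $x$, because $h_{xy}$ is smallest at $x$;
- on the other edges into $y$, because $\beta\le\alpha^2w$;
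- on the other edges out of $y$, because $w\le\beta$;
- on edges avoiding $x$ and $y$, because the two values have ratio $\alpha^{\pm1}$.

Hence the family $(h_{xy})$, indexed by all edges, has total excess $D(w)$ on every edge. Each member has total mass $1+\beta+(N-1)w$. The family is invariant under translations of the cube, so its sum is the constant function $n(1+\beta+(N-1)w)=\lambda(w)D(w)$.

Choose $w\in\{w_0,\beta\}$ with $\lambda(w)=\Lambda$, and scale every $h_{xy}$ by $\min\{\delta,1/\Lambda\}/D(w)$. The scaled functions satisfy (2) and sum to the constant $\min\{1,\Lambda\delta\}$. A constant signal has no excess, so adding one completes them to an $(\epsilon_2,\delta)$-private scheme.

Now let $\beta$ be arbitrary. Run this construction with some $\beta'>\max\{\alpha,\beta\}$ in place of $\beta$, and call the resulting constant $\Lambda'$. The signals $h_{xy}$ are then forbidden. Lemma 3.3 gives an instance with

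$$\mathrm{OPT}(\epsilon_1,0)=0,\qquad\mathrm{OPT}(\epsilon_2,\delta)\ge\min\{1,\Lambda'\delta\}.$$

As $\beta'\downarrow\max\{\alpha,\beta\}$ we have $\Lambda'\to\Lambda$. This follows from continuity if $\beta>\alpha$, and from (10) otherwise. The lower bound and the last sentence of part 3 follow.

For the upper bounds we may assume $\beta>\alpha$. Fix an instance and a prior, and take $B$ and $R$ from Lemma 4.4.

**Parts 1 and 3.** Proposition 4.5 and (2) give $\sum_\theta B(\theta)\le(\Lambda/n)\,m\delta=2^n\Lambda\delta$. So the uniform average of $B$ is at most $\Lambda\delta$, which proves part 1.

If $\Lambda\delta<1$, it follows that $R\ge1-\Lambda\delta$ at some state. Since $R$ is not forbidden, $R\ge\beta^{-n}(1-\Lambda\delta)$ at every state. Therefore $G(\mu)\le1-\beta^{-n}(1-\Lambda\delta)<1$. Together with the lower bound, this proves part 3.

**The general upper bound.** It suffices to bound $B(o)$ at an arbitrary state $o$. Write $|z|=d(z,o)$, and let $f$ be steep on $(x,y)$. Let $X_{xy}$ consist of $(x,y)$ and the edges of its detours.

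Add $(\beta-\alpha)f(x)\le\Delta_f(x,y)$ to the $n-1$ inequalities (7), and multiply by $\alpha^{|x|}$. Since $|x'|\ge|x|-1$ and $|y'|\ge|x|-2$, we get

$$D(w_0)\,\alpha^{|x|}f(x)\le\sum_{(z,z')\in X_{xy}}\alpha^{|z|}\Delta_f(z,z').\tag{11}$$

For each $z\ne o$, fix a neighbor $z^-$ that is closer to $o$. Following these neighbors from $x$ and using (3) gives

$$f(o)\le\alpha^{|x|}f(x)+\sum_{z\ne o}\alpha^{|z|-1}\Delta_f(z,z^-).$$

Substitute (11), with its sum enlarged to all edges. Then sum over the steep family and apply (2):

$$B(o)\le U\delta,\qquad U=\frac{n(1+\alpha N)}{D(w_0)}+N.$$

The first term of $U$ is at most $\lambda(w_0)$ and the second is at most $\lambda(\beta)$. So $U\le2\Lambda$. Direct subtraction also gives $U-\lambda(w_0)=(N-n)(\beta-w_0)/D(w_0)$. Since $\lambda(w_0)\ge nNw_0/D(w_0)$ and $\beta\le\alpha^2w_0$,

$$\frac{U}{\lambda(w_0)}\le1+\frac{\beta-w_0}{nw_0}\le1+\frac{\alpha^2-1}{n}.$$

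**Part 2.** Here $\alpha<\beta\le\min\{\alpha^3,2\alpha\}$. We claim that every steep $f$ satisfies

$$f(o)\le\sum_{(z,z')}\left(\frac{\alpha^{|z|}}{\beta-\alpha}+\mathbf 1[z'=o]\right)\Delta_f(z,z').\tag{12}$$

Let $f$ be steep on $(x,y)$, so that $f(x)\le\Delta_f(x,y)/(\beta-\alpha)$. If $y=o$, then $f(o)\le\alpha f(x)+\Delta_f(x,y)$, and the term for $(x,y)$ in (12) suffices.

If $y\ne o$, some shortest path from $x$ to $o$ avoids $(x,y)$. This is clear when $|x|\le1$, and otherwise there are at least two possible first steps. Apply (3) along this path. The term $\alpha^{|x|}f(x)$ is at most the term for $(x,y)$ in (12). Each path edge $(z,z')$ has coefficient $\alpha^{|z|-1}$, which is at most $\alpha^{|z|}/(\beta-\alpha)$ because $\beta\le2\alpha$. This proves (12).

Summing (12) over the steep family gives

$$B(o)\le\left(\frac{n(1+\alpha)^n}{\beta-\alpha}+n\right)\delta=\lambda(\alpha)\,\delta.$$

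Since $\beta\le\alpha^3$, we have $w_0=\alpha$. Hence $G(\mu)\le\lambda(w_0)\delta\le\Lambda\delta$, and also $G(\mu)\le1$. This matches the lower bound. Comparing the two bounds for small $\delta$ shows that $\Lambda=\lambda(\alpha)$. ∎

### B.4 Proof of Corollary 4.2

By (10), $\Lambda>N$ for every $\epsilon_1$. As $\beta\to\infty$,

$$\lambda(\beta)\to N,\qquad\lambda(w_0)\to\frac{n(\alpha^2+N-1)}{\alpha^2+n-1}\le N.$$

Thus $\inf_{\epsilon_1}\Lambda=N$, and (a) follows from Theorem 4.1(3).

For (b), the estimate of $G(\mu)$ is the main inequality of Theorem 4.1 combined with $G(\mu)\le1$. As $n\to\infty$, we have $N\sim(1+\alpha)^n/\alpha$ and $\lambda(\beta)\sim N\beta/(\beta-\alpha)$. If $\beta\le\alpha^3$, then $\lambda(w_0)\sim n(1+\alpha)^n/(\beta-\alpha)$. Otherwise $\lambda(w_0)\sim N\beta/(\beta-\alpha^3)$. In both cases $\Lambda\sim\lambda(w_0)$. ∎

## C Missing Proofs in Section 5

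### C.1 Proof of Theorem 5.1

**Upper bound.** Let $(g_s)$ be the family from Lemma 4.4, with $g_s$ steep on $(x_s,y_s)$. Fix a state $o$ and write $|z|=d(z,o)$. Group the functions by the state $x_s$. There are at most $K$ groups, and the sum of each group has excess at most $\delta$ on every edge. Applying (3) to each such sum along a shortest path to $o$ gives

$$B(o)\le P+\frac{\delta W_K}{\alpha-1},\qquad P=\sum_s\alpha^{|x_s|}g_s(x_s).$$

If $\beta\le\alpha^3$, use $g_s(x_s)\le\Delta_{g_s}(x_s,y_s)/(\beta-\alpha)$. At most $K$ distinct edges occur, so (2) gives $P\le\delta W_K/(\beta-\alpha)$.

If $\beta>\alpha^3$, use (11). The sets $X_{x_sy_s}$ together contain at most $3nK$ edges, and exactly $n$ edges leave each state. So the sum of $\alpha^{|z|}$ over these edges $(z,z')$ is at most $nW_{3K}\le3nW_K$. Since $D(w_0)\ge n(w_0-\alpha)$, we obtain $P\le3\delta W_K/(w_0-\alpha)$.

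In both cases the gap is $O(\delta W_K)$, and it is always at most $1$.

**Lower bound.** We assign a forbidden function $h$, with a center $x$, to each entry of the list defining $W_K$.

- If $\beta\le\alpha^3$, take one function per edge $(x,y)$. Set $h(y)=\beta+1/n$ and $h(z)=\alpha^{d(x,z)}$ for $z\ne y$. Its excess is $\beta-\alpha+1/n$ on $(x,y)$, at most $1/n$ on each other edge into $y$, and zero elsewhere.
- If $\beta>\alpha^3$, take one function per state $x$. Set $h(x)=1$ and $h(z)=2\beta\alpha^{d(x,z)-1}$ for $z\ne x$. Its excess is $2\beta-\alpha$ on edges leaving $x$, and zero elsewhere.

In both cases, the family has total excess at most $2\beta$ on every edge, and $\alpha^{d(x,z)}\le h(z)\le2\beta\alpha^{d(x,z)}$.

Keep the $K-1$ functions whose centers are farthest from $\mathbf 0$, or all of them if there are fewer. Scale them by $\eta=\min\{\delta,1/W_K\}/(4\beta)$, and let $H$ be their sum. Their total excess on each edge is at most $\delta/2$. Also,

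$$H\le2\beta\eta W_K\le\tfrac12,\qquad H(\mathbf 0)\ge\eta W_{K-1}\ge\tfrac12\eta W_K.$$

On any edge $(x,y)$,

$$(1-H(y))-\alpha(1-H(x))=\bigl[H(x)-\alpha H(y)\bigr]+(\alpha-1)\bigl[H(x)+H(y)-1\bigr]\le\frac\delta2.$$

So adding the signal $1-H$ gives an $(\epsilon_2,\delta)$-private scheme. Apply Lemma 3.3 with priors that concentrate at $\mathbf 0$. This gives

$$\sup_\mu G_K(\mu)\ge\frac{\min\{1,\delta W_K\}}{8\beta}.\qquad∎$$

### C.2 Proof of Theorem 5.2

For each state $x$, let $g_x(z)=\alpha^{d(x,z)}$. For each edge $(x,y)$, obtain $g_{xy}$ from $g_x$ by raising its value at $y$ to $\alpha^3$. This is (5) with $\beta=\alpha^3$ and $w=\alpha$. Let $\mathcal H$ be the set of these $k+m$ functions.

Each $g_x$ has no excess and has its unique minimum at $x$. Each $g_{xy}$ has excess $\alpha^3-\alpha$ on $(x,y)$ and none elsewhere. Hence no two members of $\mathcal H$ are proportional.

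Call an edge $(z,z')$ *tight* for $h$ if $h(z')=\alpha h(z)$. For every $h\in\mathcal H$, the tight edges connect $\Theta$ when directions are ignored. For $g_x$, every adjacent pair is tight in one direction. For $g_{xy}$, the same holds on $\Theta\setminus\{y\}$, which is connected. Since $n\ge2$, there is also an edge $(y',y)$ with $y'\ne x$, and it is tight.

For $h\in\mathcal H$, define the linear functional

$$\ell_h(f)=\sum_{(z,z')}\omega_h(z,z')\,\bigl(f(z')-\alpha f(z)\bigr),$$

where $\omega_h(z,z')$ is $1$, $\tfrac12$ or $0$ according as $h(z')-\alpha h(z)$ is positive, zero or negative. Term by term, $\ell_h(f)\le E(f)$, with equality for $f=h$. Equality forces every edge that is tight for $h$ to be tight for $f$. By connectivity, $f$ is then a multiple of $h$.

Take $A=\mathcal H$, and define $u=v$ by requiring $\mu[u(h,\cdot)f]=\ell_h(f)$ for all $f$. A positive affine rescaling puts $v$ in $[0,1]$ without changing the optimal schemes, so we work with the unscaled payoffs. An $(\epsilon_2,\delta)$-private scheme earns

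$$\sum_s\max_h\ell_h(f_s)\le\sum_sE(f_s)\le m\delta.$$

It earns exactly $m\delta$ if and only if every signal is a multiple of a member of $\mathcal H$ and (2) holds with equality on every edge.

These conditions force the total coefficient of each $g_{xy}$ to be $\delta/(\alpha^3-\alpha)$. By the calculation in Section B.3, those signals sum to the constant $\Lambda_0\delta$. The multiples of the $g_x$ must therefore sum to the constant $1-\Lambda_0\delta$.

The matrix $(g_x(z))$ is the $n$-th tensor power of $\begin{pmatrix}1&\alpha\\\alpha&1\end{pmatrix}$, which is invertible because $\alpha>1$. So each $g_x$ must have total coefficient $(1-\Lambda_0\delta)/(1+\alpha)^n>0$.

These coefficients do define a private scheme with value $m\delta$. Hence every optimal scheme induces exactly the $k+m$ posteriors corresponding to $\mathcal H$. ∎
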